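# Bounds on candidate edge sets for metric Max TSP and Min TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many edges a polynomial algorithm must keep so that a near-optimal tour survives among them, when the algorithm is not required to find that tour. For metric Max TSP and metric Min TSP, unless NP = RP, $n^{1+c/\log\log n}$ edges do not suffice for some constant $c>0$ and some constant relative error, and $n^{2-\delta}$ edges do not suffice for error $2^{-6\sqrt{\log n}}$ and any fixed $\delta>0$. For every fixed error, an arbitrarily small constant fraction of the edges suffices when $n$ is large (in Min TSP, vertices may be revisited). If one-way functions secure against circuits exist, the best exponent for Max TSP at arbitrarily small fixed error equals the best exponent for randomized polynomial-time matching covers.

**Keywords:** Analysis of algorithms, traveling salesman problem, sparsification, induced matchings.

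## 1 Introduction

An instance is a complete undirected graph on $n$ vertices with nonnegative edge weights $w$. A *tour* is a Hamiltonian cycle. Max TSP asks for a heaviest tour and Min TSP for a lightest one, and $opt$ is the optimal weight. The instance is *metric* if $w$ obeys the triangle inequality. We write $\log$ for the binary logarithm.

The approximation algorithms for Max TSP share a plan. They compute a few matchings and 2-matchings, and then assemble a tour from these and some connecting edges. This plan gives Serdyukov's ratio $\frac34$ [23] and the ratio $\frac45$ of Dudycz et al. [8]. In the metric case it gives the ratio $\frac56$ of Kostochka and Serdyukov [18] and the ratio $\frac78-o(1)$ of Hassin and Rubinstein [14], which Kowalik and Mucha [19] turned into a deterministic $\frac78$. Practical methods for Min TSP also begin by restricting the search to a few candidate edges [6, 10, 16].

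Is the loss in such an algorithm due only to the assembly, or is some of it already forced by the choice of edges? The hardness of approximating TSP [2, 21] does not answer this. In those hard instances only $O(n)$ edges matter, and they are plain to see.

Call a set $K$ of edges *$\varepsilon$-good* for Max TSP if it contains a tour of weight at least $(1-\varepsilon)opt$. Call it $\varepsilon$-good for metric Min TSP if some closed walk in $K$ visits every vertex and weighs at most $(1+\varepsilon)opt$. A *selector* with error $\varepsilon$ and size $s(n)$ is a randomized polynomial algorithm that outputs at most $s(n)$ edges, forming an $\varepsilon$-good set with probability at least $\frac12$. The search within $K$ may take unlimited time. We prove the following.

- Unless NP = RP, there is a constant error that no selector of size $n\,\mathrm{polylog}\,n$ attains, for either metric problem. Under the same assumption, error $2^{-6\sqrt{\log n}}$ cannot be attained with size $n^{2-\delta}$ for any fixed $\delta>0$ (Theorem 1).
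- For all fixed $\varepsilon,\delta>0$ there are selectors with error $\varepsilon$ and, for large $n$, size $\delta n^2$. This holds for Max TSP with arbitrary nonnegative weights and for metric Min TSP (Theorems 2 and 3).
- If one-way functions secure against polynomial-size circuits exist, then the best exponent of $n$ for Max TSP at arbitrarily small fixed error is the best exponent for the matching covers of Section 3 (Theorem 4).

We do not determine this exponent. Our lower bounds concern candidate sets that are fixed before the search, in metrics that need not be geometric.

The closest earlier results are these. Jansen and Pieterse [17] showed that Hamiltonicity cannot be compressed to $O(n^{2-\delta})$ bits unless NP $\subseteq$ coNP/poly. That concerns exact solutions. Chekuri and Quanrud [5] select $O(\varepsilon^{-2}n\log n)$ edges that nearly preserve the linear relaxation of Min TSP, rather than the optimal tour. Recent sparsification lemmas replace an instance by subexponentially many sparse ones (see [25, Section 3]).

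Sections 2 and 3 present two known tools. Section 4 proves the lower bounds, Section 5 gives the selectors, and Section 6 identifies the exponent. Throughout, $V(M)$ is the vertex set of a matching $M$, and $\nu(B)$ is the maximum size of a matching in a graph $B$.

## 2 The graphs of Ruzsa and Szemerédi

A matching $M$ is *induced* if no other edge joins two vertices of $V(M)$. Family (a) below is a version of the construction of Fischer et al. [9]. Family (b) is that of Ruzsa and Szemerédi [22], based on Behrend [4].

**Lemma 1** *For every positive multiple $d$ of 8 there are bipartite graphs $B$ on $m$ vertices, whose edges are partitioned into $t=2^b$ induced matchings $M_i$ of size at least $\rho m$, with either set of parameters:*

*(a) $m=2(4d)^d$, $\;b=d/8$, $\;\rho=1/16$;*

*(b) $m=2\cdot3^d\,2^{d^2}$, $\;b=d^2$, $\;\rho=2^{-5d}$.*

*In time polynomial in $m$ one can construct $B$ and, for each vertex $v$, a circuit of size $2^{O(d)}$ that decides from $i$ whether $v\in V(M_i)$.*

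**Proof:** (a) By Hoeffding's inequality, at most an $e^{-d/8}$ fraction of $\{-1,1\}^d$ has inner product greater than $d/2$ with a given member. We can therefore greedily choose a set $S$ of $2^{d/8}$ such vectors with pairwise inner products at most $d/2$. Let each side of $B$ be a copy of $\mathbb Z_{4d}^d$. For $a\in S$ put

$$M_a=\{(x,x+a):\ \langle a,x\rangle \bmod 4d\in\{0,\dots,d/2-1\}\}.$$

These matchings are edge-disjoint and have size $m/16$. If an edge $(x,x+a')$ joins two vertices of $M_a$, then $\langle a,a'\rangle$ is congruent modulo $4d$ to a number strictly between $d/2$ and $3d/2$. For $a'\ne a$ it lies in $[-d,d/2]$, so $a'=a$.

(b) Let $Q=\{0,\dots,2^d-1\}^d$, and let $S\subseteq Q$ consist of the vectors with the most frequent Euclidean norm. Then $|S|\ge|Q|/(d4^d)\ge 2^{-5d}m$. Let each side of $B$ be $\{0,\dots,3\cdot2^d-1\}^d$. For $x\in Q$ put

$$M_x=\{(x+a,\,x+2a):a\in S\}.$$

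An edge determines $x$, so the matchings are edge-disjoint. If $a,a'\in S$ and $(x+a,x+2a')$ is an edge, then $a''=2a'-a\in S$. Thus $a'$ is the midpoint of $a$ and $a''$. All three lie on one sphere, so $a=a'$.

The circuits test these definitions directly, using a table of $S$ in case (a). ■

In both families $2^{O(d)}=m^{o(1)}$, and consecutive values of $m$ differ by a factor $m^{o(1)}$.

## 3 The covers of Goel, Kapralov and Khanna

Let $B$ be a bipartite graph on $m$ vertices. An *$\eta$-cover* is a random subgraph $B'$ such that, for every fixed matching $M$ of $B$,

$$\mathbb E\,\nu\big(B'[V(M)]\big)\ \ge\ |M|-\eta m .$$

This is a randomized form of the matching covers of Goel, Kapralov and Khanna [12], who require one subgraph to serve all $M$. An *$\eta$-cover algorithm* samples an $\eta$-cover in polynomial time. It has *density* $g$, a nondecreasing function, if it always outputs at most $m\,g(m)$ edges.

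Assadi, Behnezhad, Khanna and Li [3] proved the following with the regularity lemma. In randomized polynomial time one can find a subgraph $B'$ with $o(m^2)$ edges such that, with high probability, $\nu(B'[U])\ge\nu(B[U])-o(m)$ for every vertex set $U$. Hence:

**Fact** *For every fixed $\eta>0$ there is an $\eta$-cover algorithm of density $o(m)$.*

Induced matchings are the obstacle to small covers [12]. A $(\rho/2)$-cover must keep, in expectation, at least $\rho m/2$ edges of each induced matching of size $\rho m$.

## 4 Bounding the size from below

A cover is chosen without knowing which vertices will have to be matched, whereas a selector sees the whole instance. We remove this advantage by making it NP-hard to tell whether a vertex is needed elsewhere in the tour.

Let $\pi(G)$ be the least number of vertex-disjoint paths that cover the vertices of $G$. We use the gap form of the hardness of TSP with distances one and two [2, 21]. There are a constant $\gamma_0\in(0,1)$ and a polynomial reduction that maps a circuit $\varphi$ to a graph $G$ on $s$ vertices and an integer $1\le r\le s$. If $\varphi$ is satisfiable then $\pi(G)\le r$, and otherwise $\pi(G)\ge r+\gamma_0s$.

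**Lemma 2** *There are a constant $\gamma\in(0,1)$ and a polynomial $P$ with the following property. Given a circuit $\varphi$ and an integer $q\ge P(|\varphi|)$, one can construct in time polynomial in $q$ a graph on $q$ vertices with $\pi=1$ if $\varphi$ is satisfiable, and $\pi\ge\gamma q$ otherwise.*

**Proof:** Choose $P$ so that $q\ge\max\{2s,|\varphi|\}$. Take $j=\lfloor q/(2s)\rfloor$ disjoint copies of $G$, and a separate path on $q-js-jr$ vertices. Add $jr$ vertices adjacent to all others.

If $\varphi$ is satisfiable, the added vertices join at most $jr+1$ paths into one. Otherwise, deleting them increases the number of paths in a cover by at most $jr$, so $\pi\ge\gamma_0js\ge\gamma_0q/4$. ■

Let $B$ be a bipartite graph on $m$ vertices, with a circuit $\varphi_v$ for each vertex $v$. Call $v$ *open* if $\varphi_v$ is satisfiable and *closed* otherwise. Let $O$ be the set of open vertices. Given $\varepsilon>0$, take

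$$q\ \ge\ \max\{4/\gamma,\ 3/\varepsilon,\ \max_vP(|\varphi_v|)\},\qquad k=\lfloor\gamma q/2\rfloor. \tag{1}$$

Replace each $v$ by the graph $G_v$ that Lemma 2 builds from $\varphi_v$, together with a set $X_v$ of $k$ further vertices. The total number of vertices is

$$n=m(q+k)\le 8mk/\gamma. \tag{2}$$

An edge between $X_u$ and $X_v$, where $uv$ is an edge of $B$, is a *link over $uv$*. Give each edge a *profit* $p$:

- the edges of each $G_v$ have profit 2;
- the edges between $G_v$ and $X_v$, and all links, have profit 1;
- all other edges have profit 0.

The Max TSP instance has weights $2+p$, and the Min TSP instance has weights $4-p$. Both have weights in $\{2,3,4\}$, so both are metric.

**Lemma 3** *An $\varepsilon$-good set for either instance contains a set of at least*

$$2k\big(\nu(B[O])-20\varepsilon m/\gamma\big)$$

*links over edges of $B[O]$, no three of which share a vertex.*

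**Proof:** Let $K$ be the good set and $p^*$ the maximum profit of a tour. We first show that some $F\subseteq K$ is part of a tour and satisfies

$$p(F)\ge p^*-4\varepsilon n. \tag{3}$$

For Max TSP this follows from $opt\le4n$. For Min TSP, cut the closed walk into $n$ pieces at the first visit to each vertex, and let $F$ consist of the pieces that are single edges. Every other piece weighs at least 4, so the walk weighs at least $4n-p(F)$. Since $opt=4n-p^*\le 4n$, inequality (3) follows.

Put

$$\beta=\sum_{v\text{ open}}2q+\sum_{v\text{ closed}}2\big(q-\pi(G_v)+k\big).$$

Suppose $F$ has $a_v$ edges of $G_v$, $s_v$ edges between $G_v$ and $X_v$, and $l_v$ links meeting $X_v$. For open $v$, the degrees in $G_v$ give $2a_v+s_v\le2q$. For closed $v$ we have $a_v\le q-\pi(G_v)$, and the degrees in $X_v$ give $s_v+l_v\le2k$. Thus, if $F$ has $x$ links over edges of $B[O]$,

$$p(F)\le\beta+x. \tag{4}$$

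Next we build a tour of large profit.

- For open $v$, take a Hamiltonian path of $G_v$. Its profit is $2q-2$.
- For closed $v$, take a minimum path cover of $G_v$. It has at least $\gamma q\ge k+1$ paths, so every vertex of $X_v$ can be used to join two of them. The profit is $2(q-\pi(G_v)+k)$.
- For each edge $uv$ of a maximum matching of $B[O]$, take a path of $2k-1$ links through $X_u\cup X_v$.

These disjoint paths extend to a tour, so $p^*\ge\beta+2k\,\nu(B[O])-3m$. By (1), $3m\le\varepsilon n$. Now (3) and (4) give $x\ge2k\,\nu(B[O])-5\varepsilon n$, and (2) completes the proof. ■

We now recover a satisfying assignment from a small good set. Decoding a witness from partial information follows Kumar and Sivakumar [20]. Behrend's construction was used in lower bounds for exact sparsification by Dell and van Melkebeek [7].

**Theorem 1** *Assume NP $\ne$ RP. The following hold for metric Max TSP and for metric Min TSP, even with weights in $\{2,3,4\}$.*

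*(a) There are constants $\varepsilon,c>0$ such that no selector has error $\varepsilon$ and size $n^{1+c/\log\log n}$.*

*(b) For every $\delta>0$, no selector has error $2^{-6\sqrt{\log n}}$ and size $n^{2-\delta}$.*

**Proof:** Suppose such a selector exists. We may assume $\delta<1$ in (b), and we put $\delta=\frac12$ in (a). By Valiant and Vazirani [24], NP = RP follows if we can find in randomized polynomial time the satisfying assignment $z$ of a circuit $\varphi$ that has exactly one. Let $\varphi$ have $\ell$ inputs. We may assume that $|\varphi|$ is large.

Take the smallest graph $B$ in the corresponding family of Lemma 1 with $m\ge|\varphi|^D$, where $D$ is a large constant. Then $m$ is polynomial in $|\varphi|$. Index the matchings by $\mathbb F_2^b$. For a matrix $A\in\mathbb F_2^{b\times\ell}$ define

$$\varphi_v(y)=\varphi(y)\wedge[\,v\in V(M_{Ay})\,].$$

The open vertices are exactly those of $M_{Az}$. Since this matching is induced, $B[O]=M_{Az}$.

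Put $\varepsilon=\gamma\rho/40$ and $q=\lceil m^{\delta/2}\rceil$. The circuits $\varphi_v$ have size at most $m^{1/D+o(1)}$, so (1) holds when $D$ is large. Run the selector on the resulting instance, and let $K$ be its output. We check that its error is at most $\varepsilon$ and that

$$|K|\le\gamma\rho\,t\,n/32. \tag{5}$$

In case (a), $\varepsilon=\gamma/640$ is the constant of the theorem. Also $\log n/\log\log n=\Theta(d)$ and $t=2^{d/8}$, so (5) holds if $c$ is small enough.

In case (b), $\log n\ge d^2$, so the error is at most $2^{-6d}\le\varepsilon$. Also $n^{1-\delta}=O(m^{1-\delta/2})$ while $\rho t=m^{1-o(1)}$, which gives (5).

Let $I_A$ be the set of indices $i$ for which $K$ has at least $\gamma\rho n/8$ links over edges of $M_i$. By (5), $|I_A|\le t/4$. If $K$ is good, then Lemma 3 and (2) give at least $k\rho m\ge\gamma\rho n/8$ links over $M_{Az}$. Hence $Az\in I_A$ with probability at least $\frac12$.

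We turn this into a predictor for $(-1)^{x\cdot z}$. Given $x\in\mathbb F_2^\ell$, choose a uniform nonzero $s\in\mathbb F_2^b$ and a uniform matrix $A$ subject to $s^{T}A=x^T$. Compute $I_A$, and output a random sign $\xi$ with mean

$$\frac1t\sum_{i\in I_A}(-1)^{s\cdot i}.$$

When $x$ is uniform, $s$ and $A$ are independent and uniform. Therefore

$$\mathbb E\big[\xi\,(-1)^{x\cdot z}\big]
=\frac1{t-1}\,\mathbb E\sum_{i\in I_A}\frac1t\sum_{s\ne0}(-1)^{s\cdot(i+Az)}
=\frac{\Pr[Az\in I_A]-\mathbb E|I_A|/t}{t-1}\ \ge\ \frac1{4t}.$$

The Goldreich–Levin theorem [13] converts a predictor with correlation $\theta$ into a list that contains $z$ with probability at least $\frac12$, using $\mathrm{poly}(\ell,1/\theta)$ steps and calls. Since $t\le m$, this takes polynomial time. We test each member of the list on $\varphi$. ■

## 5 Selecting the edges

We would like to replace the edges of an optimal tour by matchings found in covers. Doing so all at once can create many short cycles. We therefore replace, in each of several rounds, only edges that lie far apart along the current cycles.

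An *arc* is an ordered pair of distinct vertices. Let $D_1,D_2,\dots$ be disjoint sets of arcs, called *classes*. Class $D_c$ has a *value* $W_c\ge 0$, and its arcs have both ends in a set $U_c$. Regard $D_c$ as a bipartite graph between a set of tails and a set of heads, each a copy of $U_c$. Take $R$ independent $\eta$-covers of every class, and let $K_c$ be the union of those of $D_c$.

**Lemma 4** *Let $2\le L\le n$. Fix, independently of the covers, a directed tour and a set of marked arcs in it, each belonging to a class. Let their total value be $Y$. One can permute the heads of the marked arcs within each class so that the following hold.*

1. *The result is a cycle cover whose cycles have at least $L$ vertices.*
2. *Call an arc obtained from class $D_c$ faulty, with value $W_c$, if it is not in $K_c$. The expected total value of the faulty arcs is at most*

$$e^{-R/(2L)}\,Y+2\eta R\sum_cW_c|U_c| .$$

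**Proof:** We perform $R$ rounds and preserve property 1. Initially all marked arcs are *pending*.

In each round, divide every cycle into blocks of between $L$ and $2L-1$ consecutive arcs. For $j<2L$, let $P_j$ consist of the pending arcs that are $j$-th in their block. Choose $j$ so that $P_j$ has at least a $1/(2L)$ fraction of the pending value, and remove $P_j$. This leaves some whole cycles and some paths. Each path has at least $L$ vertices, since the $j$-th arcs of the blocks are at least $L$ positions apart.

For each $c$, the set $M=P_j\cap D_c$ is a matching in the bipartite graph $D_c$, and it depends only on earlier rounds. Take a cover of $D_c$ not used before, and insert a maximum matching of this cover on $V(M)$. Pair the remaining tails and heads of $M$ arbitrarily. The expected number of arbitrary pairs is at most $2\eta|U_c|$. No inserted arc is pending.

Every new cycle contains one of the paths, so property 1 is preserved. After the last round, the pending value is at most $(1-1/(2L))^RY$. Only the pending arcs and the arbitrary pairs can be faulty. ■

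The selector for Max TSP appears in Figure 1. Its last step joins paths by random edges, as Hassin and Rubinstein do in [14].

```
Select_Max
  input   A complete graph with weights w ≥ 0, and a constant 0 < ε < 1/2.
  returns A set K of edges.
  begin
    J := ⌈1/ε³⌉;  L := ⌈1/ε⌉;  R := ⌈2L ln(1/ε)⌉;  η := ε²/(16R(J+1)).
    Step 1
      μ := the maximum weight of a matching.
      W_i := (1+ε)^i εμ/n and E_i := {e : W_i ≤ w(e) < W_(i+1)}, for i ≥ 0.
    Step 2
      for each nonempty E_i separately:
        C_i := the vertex set of a maximal matching of E_i.
        Each u in C_i in turn claims J of its unclaimed E_i-neighbors
          outside C_i, or all of them if fewer remain.
        U_i := C_i together with the claimed vertices.
        D_i := both orientations of the edges of E_i inside U_i.
        Put into K the edges of R independent η-covers of D_i.
      end for
    Step 3
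      Sample each ordered pair independently with probability (4L ln n)/n,
        and put the corresponding edges into K.
    return K.
  end Select_Max
```

Figure 1: A selector for Max TSP

**Theorem 2** *For every $\varepsilon>0$ there is an $\eta>0$ such that an $\eta$-cover algorithm of density $g$ yields a selector for Max TSP, with arbitrary nonnegative weights, of error $\varepsilon$ and size $O(n\,g(2n)+n\log n)$. In particular, size $o(n^2)$ is attainable for every fixed error.*

**Proof:** It suffices to show that Select_Max has error $O(\varepsilon)$. We may assume that $n$ is large and $\mu>0$. A matching extends to a tour and a tour splits into three matchings, so $\mu\le opt\le3\mu$.

Round the weights in $E_i$ down to $W_i$, and the weights below $W_0$ down to zero. An optimal tour $H$ loses at most $2\varepsilon\,opt$. We work with the rounded weights, and repeatedly use

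$$\sum_{i:\,W_i\le x}W_i\le2x/\varepsilon. \tag{6}$$

*The size.* Build a matching greedily in order of decreasing weight, and let $\Gamma_i$ count its edges of weight at least $W_i$. Their endpoints meet every edge of $E_i$, so $|C_i|\le4\Gamma_i$. By (6),

$$\sum_iW_i|U_i|\le4(J+1)\sum_iW_i\Gamma_i\le\frac{8(J+1)}{\varepsilon}\,opt. \tag{7}$$

Since $W_i\ge\varepsilon\,opt/(3n)$, this gives $\sum_i|U_i|=O(n)$. Hence Step 2 adds $O(n\,g(2n))$ edges. Step 3 adds $O(n\log n)$ edges with probability $1-o(1)$, and otherwise we discard them.

*Moving the tour into the sets $U_i$.* Delete from $H$ a lightest edge and all edges of weight zero. This leaves a set $F$ of disjoint paths. Process the indices $i$ in decreasing order.

An edge $uv\in F\cap E_i$ that is not inside $U_i$ has one end $u\in C_i$ and one unclaimed end $v\notin C_i$. Thus $u$ claimed $J$ vertices. Delete $uv$. If one of these $J$ vertices, say $x$, meets no edge of $F$ of weight at least $\varepsilon W_i$, delete the edges at $x$ and insert $ux$. Otherwise call the step a *failure*. The set $F$ remains a union of disjoint paths, and at the end every edge of $F\cap E_i$ is inside $U_i$.

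A successful step loses at most $2\varepsilon W_i$, so these steps lose at most $2\varepsilon\,opt$ in all.

To bound the failures, let $N_i$ count the edges of $H$ of weight at least $\varepsilon W_i$. The set $F$ never has more than $N_i$ such edges. While $i$ is processed, at most $3N_i$ vertices ever meet one: at most $2N_i$ at the start, and one more per insertion. Each vertex $u$ fails at most twice, and the claimed sets are disjoint. So there are at most $6N_i/J$ failures. By (6), all failures together lose at most

$$\frac6J\sum_iW_iN_i\le\frac{12}{J\varepsilon^2}\,opt\le12\varepsilon\,opt .$$

*Moving the tour into $K$.* Extend $F$ to a directed tour, mark the arcs of $F$, and apply Lemma 4. By (7) and the choice of $R$ and $\eta$, the expected faulty value is at most $2\varepsilon\,opt$. With probability at least $\frac34$ it is at most $8\varepsilon\,opt$. In that case the arcs that replace the marked ones and are not faulty lie in $K$ and weigh $(1-O(\varepsilon))opt$.

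Divide the cycles into blocks as in Lemma 4. For some $j\le L$, deleting the $j$-th arc of every block loses at most a $1/L$ fraction of this weight. Delete also the faulty and the unmarked arcs. The vertices are now covered by $s\ge n/(2L)$ disjoint directed paths in $K$.

Consider the pairs sampled in Step 3 that lead from the last vertex of one path to the first vertex of another. They form a random digraph on the $s$ paths, with independent arcs of probability at least $(2\ln s)/s$. Such a digraph is Hamiltonian with probability $1-o(1)$ [11]. Thus, with probability at least $\frac34-o(1)$, the set $K$ contains a tour of weight $(1-O(\varepsilon))opt$.

The last assertion of the theorem follows from the Fact in Section 3. ■

In Min TSP a faulty arc must be paid for, so we choose classes of small diameter. We also use a *3-spanner*, a subgraph that preserves every distance within a factor of 3. One with $O(n^{3/2})$ edges can be computed in polynomial time [1]. The selector appears in Figure 2.

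```
Select_Min
  input   A metric instance, and constants 0 < ε, δ < 1/2.
  returns A set K of edges.
  begin
    a := (weight of a minimum spanning tree)/n;  Λ := 1/(εδ).
    An edge is short if w(e) < εa, long if w(e) ≥ Λa, and otherwise medium.
    Split the medium edges into h = ⌈ln(Λ/ε)/ln(1+ε)⌉ groups, each with
      weights in [W/(1+ε), W] for its own W ≤ Λa.
    L := ⌈Λ/ε⌉;  R := ⌈2L ln(1/ε)⌉;  η := εδ²/(2RΛh³).
    Step 1
      Put a 3-spanner into K.
      N := a maximal set of vertices at pairwise distances greater than a/δ.
      Put into K the edges inside N, and an edge from each other vertex
        to a nearest vertex of N.
    Step 2
      for each group, regarded as a graph:
        Put into K its edges that meet a vertex of degree less than δn/h.
        Among the other vertices choose a maximal set of centers with
          disjoint neighborhoods. Assign each of these vertices to a
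          center with which it shares a neighbor.
        For each ordered pair of centers, form the class of arcs of the
          group whose tail and head are assigned to them. Its value is W.
      end for
      Put into K the edges of R independent η-covers of every class.
    return K.
  end Select_Min
```

Figure 2: A selector for metric Min TSP

**Theorem 3** *For all fixed $\varepsilon,\delta>0$, metric Min TSP has a selector of error $\varepsilon$ whose size is at most $\delta n^2$ for all large $n$.*

**Proof:** It suffices to show that Select_Min has error $O(\varepsilon)$ and, for large $n$, size at most $3\delta n^2$. We have $na\le opt\le2na$, and we may assume $a>0$.

*The size.* A tour passes through all of $N$, so $|N|\le\max\{1,2\delta n\}$. At most $\delta n^2$ edges are kept because of low degrees. A group has at most $h/\delta$ centers, so there are at most $h^3/\delta^2$ classes. By the Fact in Section 3, their covers contribute $o(n^2)$ edges.

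*The error.* Orient an optimal tour $H$, mark its arcs that belong to classes, and apply Lemma 4 with every $U_c$ equal to the whole vertex set. Here $Y\le(1+\varepsilon)opt$, so the expected faulty value is at most $3\varepsilon\,opt$. With probability at least $\frac34$ it is at most $12\varepsilon\,opt$.

Replace each arc of the resulting cycle cover by a walk in $K$, as follows.

- A short arc is replaced by a spanner path of weight at most $3\varepsilon a$.
- A long arc is routed through the vertices of $N$ nearest to its ends. This adds at most $4a/\delta$, which is at most $4\varepsilon$ times its weight.
- An unmarked medium arc is already in $K$.
- An arc that replaces a marked arc and is not faulty lies in $K$. It weighs at most $1+\varepsilon$ times the marked arc.
- A faulty arc of value $W$ has the tail of a marked arc, and the two heads are assigned to the same center. These heads are within distance $4W$. The faulty arc therefore weighs at most $5W$, and its spanner path at most $15W$.

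We obtain at most $n/L$ closed walks, of total weight at most $(1+O(\varepsilon))opt$.

The cycle cover and the original marked arcs together contain $H$. Hence fewer than $n/L$ marked arcs suffice to connect the cycles. Add two copies of a spanner path for each, at a total cost of at most $6\Lambda a\,n/L\le6\varepsilon\,opt$. The result is a connected spanning Eulerian multigraph on edges of $K$, and its Euler tour is the required walk. ■

## 6 Identifying the exponent

The *exponent* of a version of TSP is the infimum of those $\sigma$ for which, for every fixed $\varepsilon>0$, it has a selector of error $\varepsilon$ and size $O(n^\sigma)$. Let $\sigma^*$ be the infimum of those $\sigma$ for which, for every fixed $\eta>0$, some $\eta$-cover algorithm outputs $O(m^\sigma)$ edges. All these numbers lie in $[1,2]$.

A proof that $\sigma^*<2$ would bound by $O(m^{1-\Omega(1)})$ the number of edge-disjoint induced matchings of linear size in a bipartite graph on $m$ vertices. To our knowledge that is an open problem.

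**Theorem 4** *Assume that one-way functions secure against polynomial-size circuits exist. Then Max TSP has exponent exactly $\sigma^*$, whether the weights are arbitrary, metric, or restricted to $\{2,3,4\}$. The exponent of metric Min TSP is at least $\sigma^*$.*

**Proof:** The upper bound is Theorem 2, which needs no assumption. For the lower bound, suppose that either problem with weights in $\{2,3,4\}$ has selectors of size $O(n^\sigma)$ for every fixed error. Fix $\eta,\delta\in(0,1)$. We construct an $\eta$-cover algorithm that outputs $O(m^{(1+\delta)\sigma})$ edges.

By [15], the assumption gives a polynomial-time generator $f:\{0,1\}^\ell\to\{0,1\}^{2\ell}$ whose output polynomial-size circuits distinguish from uniform with only negligible advantage.

Given $B$ on $m$ vertices, put $\varepsilon=\gamma\eta/80$, $q=\lceil m^\delta\rceil$ and $\ell=\lceil m^{\delta'}\rceil$. Choose independent uniform strings $y_v\in\{0,1\}^{2\ell}$, and let $\varphi_v(z)$ test whether $f(z)=y_v$. For a small enough constant $\delta'>0$, condition (1) holds for all large $m$.

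Build the instance of Section 4. Run the selector of error $\varepsilon$ on it $\lceil\log(4/\eta)\rceil$ times, and let $K$ be the union of the outputs. Output the graph $B'$ of those edges of $B$ over which $K$ has a link. It has $O(n^\sigma)=O(m^{(1+\delta)\sigma})$ edges.

Fix a matching $M$ of $B$. Consider a second experiment, in which each $y_v$ with $v\in V(M)$ is instead the image under $f$ of an independent uniform seed. Then $O=V(M)$, except with probability at most $m2^{-\ell}$. Also $K$ is $\varepsilon$-good, except with probability at most $\eta/4$.

When both events occur, take the links given by Lemma 3, and let each put weight $1/(2k)$ on the edge of $B$ beneath it. This is a fractional matching in $B'[V(M)]$ of size at least $|M|-\eta m/4$. Since the graph is bipartite, it has an integral matching at least as large. Hence, in the second experiment,

$$\mathbb E\,\nu\big(B'[V(M)]\big)\ge|M|-\eta m/2-o(m).$$

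Given $B$, $M$ and the strings $y_v$, a randomized polynomial-size circuit can compute $\nu(B'[V(M)])$. If its expectations in the two experiments differed by $\eta m/4$ for infinitely many $m$, then changing the strings one at a time would distinguish the output of $f$ from uniform with advantage $\Omega(1/m)$. This is impossible, because $m$ is polynomial in $\ell$.

Thus $B'$ is an $\eta$-cover for all large $m$. For smaller $m$ we output $B$ itself. Letting $\delta$ tend to zero gives $\sigma^*\le\sigma$. ■

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs", *Discrete & Computational Geometry* **9** (1993) 81-100.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems", *Journal of the ACM* **45** (1998) 501-555.

[3] S. Assadi, S. Behnezhad, S. Khanna, and H. Li, "On regularity lemma and barriers in streaming and dynamic matching", *Proceedings of STOC* (2023).

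[4] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression", *Proceedings of the National Academy of Sciences* **32** (1946) 331-332.

[5] C. Chekuri and K. Quanrud, "Fast approximations for Metric-TSP via linear programming", arXiv:1802.01242.

[6] W. Cook, K. Helsgaun, S. Hougardy, and R. T. Schroeder, "Local elimination in the traveling salesman problem", arXiv:2307.07054.

[7] H. Dell and D. van Melkebeek, "Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses", *Journal of the ACM* **61** (2014).

[8] S. Dudycz, J. Marcinkowski, K. Paluch, and B. Rybicki, "A 4/5-approximation algorithm for the maximum traveling salesman problem", *Proceedings of IPCO* (2017).

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains", *Proceedings of STOC* (2002).

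[10] J. Fitzpatrick, D. Ajwani, and P. Carroll, "Learning to sparsify travelling salesman problem instances", arXiv:2104.09345.

[11] A. M. Frieze, "An algorithm for finding Hamilton cycles in random directed graphs", *Journal of Algorithms* **9** (1988) 181-204.

[12] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching", *Proceedings of SODA* (2012).

[13] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions", *Proceedings of STOC* (1989).

[14] R. Hassin and S. Rubinstein, "A 7/8-approximation algorithm for metric Max TSP", *Information Processing Letters* **81** (2002) 247-251.

[15] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, "A pseudorandom generator from any one-way function", *SIAM Journal on Computing* **28** (1999) 1364-1396.

[16] K. Helsgaun, "An effective implementation of the Lin–Kernighan traveling salesman heuristic", *European Journal of Operational Research* **126** (2000) 106-130.

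[17] B. M. P. Jansen and A. Pieterse, "Sparsification upper and lower bounds for graph problems and not-all-equal SAT", *Algorithmica* **79** (2017) 3-28.

[18] A. V. Kostochka and A. I. Serdyukov, "Polynomial algorithms with the estimates 3/4 and 5/6 for the traveling salesman problem of the maximum" (in Russian), *Upravlyaemye Sistemy* **26** (1985) 55-59.

[19] Ł. Kowalik and M. Mucha, "Deterministic 7/8-approximation for the metric maximum TSP", *Theoretical Computer Science* **410** (2009) 5000-5009.

[20] R. Kumar and D. Sivakumar, "Proofs, codes, and polynomial-time reducibilities", *Proceedings of the IEEE Conference on Computational Complexity* (1999).

[21] C. H. Papadimitriou and M. Yannakakis, "The traveling salesman problem with distances one and two", *Mathematics of Operations Research* **18** (1993) 1-11.

[22] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles", *Colloquia Mathematica Societatis János Bolyai* **18** (1978) 939-945.

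[23] A. I. Serdyukov, "An algorithm with an estimate for the traveling salesman problem of the maximum" (in Russian), *Upravlyaemye Sistemy* **25** (1984) 80-86.

[24] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions", *Theoretical Computer Science* **47** (1986) 85-93.

[25] "A subexponential-time algorithm for the traveling salesperson problem", arXiv:2612.27184.
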